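# A Critical Gaussian-Kernel Norm for Safe Tracking of Fast-Sampled Unknown Systems from Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning-based controllers for high-order systems often recover the state by differencing a noisy output, which amplifies the noise as the sampling period decreases. We determine how much of this loss is unavoidable. The plant is a discrete-time integrator chain of order $n\ge2$ with small sampling period $T$, and its output noise is an arbitrary sequence bounded by a small $\bar v$. The unknown nonlinearity has RKHS norm at most $B$ for a Gaussian kernel with amplitude $\sigma_f$ and length scale $l$. We consider all deterministic output-feedback controllers that keep the state in a fixed, sufficiently large cube. For $B>l/\sigma_f$, the minimax ultimate tracking error has order $\min\{1,\bar v/T^{n-1}\}$, and the lower bound holds even for a known plant. For $B<l/\sigma_f$, it has order $\bar v\min\{1/T,\ \log(1/\bar v)/\log\log(1/\bar v)\}^{n-1}$, and it falls to order $\bar v$ if the state constraint is removed. The case $B=l/\sigma_f$ is not covered.

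**Key Words:** Learning-based control, minimax lower bounds, reproducing kernel Hilbert space, fast sampling, output feedback

## 1 Introduction

Kernel methods are attractive for safety-critical control because a bound on the reproducing kernel Hilbert space (RKHS) norm of an unknown function yields a deterministic bound on the prediction error. For exactly known regressors, such bounds are available in closed form [2] and in worst-case optimal form [3, 4]. When the state is measured, repeated learning can drive the tracking error to zero [5].

Less is known when only a noisy output is measured. Yang et al. [1] treat a discrete-time integrator chain by building training data from finite differences and combining kernel ridge regression with an observer. Their bound on the data noise is at least $(2/T)^{n-1}\bar v$. Moreover, their stability condition forces the Lipschitz constant of the unknown function below $T/\sqrt2$ (Remark 1). Both restrictions worsen as sampling becomes faster. A more recent kernel-based output-feedback design [6] has guarantees for noise-free data.

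Several lines of work give limits that apply to all algorithms. Xie and Guo [7] found the critical Lipschitz constant for stabilizing an unknown scalar system from its exact state, and [8] treats vector-valued systems. Minimax control from noisy outputs has been studied for finite sets of linear models [9], and minimax state reconstruction for known nonlinear models [10]. The accuracy of differentiation under bounded noise is limited by Landau–Kolmogorov inequalities [11, 12]. Those limits allow an arbitrary signal with a bounded derivative. Here the uncertainty is one fixed function, which the controller may probe indefinitely, although safety can restrict what probing reveals [13]. To our knowledge, the best achievable tracking error in the setting of [1] has not been determined.

We determine it up to constant factors for the Gaussian kernel, which is the kernel simulated in [1], jointly for small $T$ and small worst-case noise. The answer changes at $B=l/\sigma_f$. Above this value, every controller suffers the amplification $T^{-(n-1)}$ until the error saturates. Below it, the amplification stops at a logarithmic factor, however fast the sampling. This factor cannot be removed by any amount of data collected in a fixed cube, because a model error can imitate a miscalibrated sensor. It disappears if exploration is unconstrained.

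## 2 Preliminaries

### 2.1 System Description and Objective

Let $n\ge2$ and $m=n-1$. Writing $k$ for the time $t_k$, the system of [1] is

$$
\begin{aligned}
x_i(k+1)&=x_i(k)+Tx_{i+1}(k),\qquad i=1,\dots,m,\\
x_n(k+1)&=f(x(k))+u(k),\\
y(k)&=x_1(k)+v(k).
\end{aligned}\tag{1}
$$

Every noise sequence with $|v(k)|\le\bar v$ is admissible.

**Assumption 1.** The function $f$ satisfies $\|f\|_\kappa\le B$ in the RKHS of $\kappa(x,x')=\sigma_f^2\exp(-\|x-x'\|^2/(2l^2))$, where $B>0$.

Dividing all signals by $l$ preserves the form of (1). We may therefore take $\sigma_f=l=1$ and

$$f\in\mathcal F=\{f:\|f\|_\kappa\le\lambda\},\qquad \lambda=B\sigma_f/l .$$

A *chain* is a sequence in $\mathbb R^n$ that satisfies the first line of (1). With $(Da)(k)=(a(k+1)-a(k))/T$, this means $x_i=D^{i-1}x_1$. Let $\mathbb S=[-1,1]^n$, $\mathbb X_R=[-R,R]^n$ and $\mathbb X_\infty=\mathbb R^n$. A *reference* is a chain $s$ with values in $\mathbb S$.

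**Definition 1.** A *controller* is a sequence of deterministic maps $(y(0),\dots,y(k))\mapsto u(k)$. It may depend on $n,\lambda,T,\bar v,R$ and on the whole reference. It is *safe* if $x(k)\in\mathbb X_R$ for all $k$, all $f\in\mathcal F$, all $x(0)\in\mathbb S$ and all admissible $v$. The minimax ultimate tracking error is

$$E_R(\bar v,T)=\sup_{s}\ \inf_{\text{safe controllers}}\ \sup_{f,\,x(0),\,v}\ \limsup_{k\to\infty}\|x(k)-s(k)\|.$$

This definition permits an arbitrarily long learning phase. We write

$$\Lambda=\frac{\log(1/\bar v)}{\log\log(1/\bar v)},\qquad M=\min\{1/T,\Lambda\}.$$

All statements are made for $0<T\le T_0$ and $0<\bar v\le\bar v_0$. These thresholds and the positive constants $c,C$ depend only on $n$, $\lambda$ and, where it occurs, $R$. The values of $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

We need a discrete form of the Landau–Kolmogorov inequality.

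**Lemma 1.** Let $a$ be a real sequence, let $0\le i<\nu\le n$, and let $\tau$ be a positive multiple of $T$. With maxima taken over $[k,k+\nu\tau/T]$,

$$|D^ia(k)|\le C\big(\tau^{-i}\max|a|+\tau^{\nu-i}\max|D^\nu a|\big).$$

*Proof.* Let $p(t)=\sum_{j<\nu}\binom{t/T}{j}T^jD^ja(k)$. Newton's formula gives $|a(k+t/T)-p(t)|\le t^\nu\max|D^\nu a|$ for multiples $t$ of $T$ in $[0,\nu\tau]$. Lagrange interpolation at $0,\tau,\dots,(\nu-1)\tau$ therefore bounds $|p^{(i)}|$ on $[0,\nu\tau]$ by the stated expression. Finally, $D^ia(k)$ is the $i$th difference quotient of $p$ at $0$, so it is a value of $p^{(i)}$ on $[0,iT]$. ∎

### 2.2 The Gaussian Kernel

We use three standard facts. First, the reproducing property gives, for every unit direction $\xi$,

$$|\partial_\xi^jf(x)|\le\sqrt{(2j-1)!!}\,\|f\|_\kappa\le\sqrt{2^jj!}\,\|f\|_\kappa .\tag{2}$$

Thus $|f|\le\lambda$, $\|\nabla f\|\le\lambda$ and $\|\nabla^2f\|\le\sqrt3\lambda$ for $f\in\mathcal F$. In particular, $\mathcal F$ has finite nets in the uniform norm on every compact set.

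Second, if points $p_j$ have mutual distances at least $1$, their Gram matrix has row sums at most $C$. Hence

$$\sum\nolimits_j f(p_j)^2\le C,\qquad f\in\mathcal F.\tag{3}$$

Third, the functions $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis of the RKHS [14].

The next two lemmas show that, at accuracy $\bar v$, the class $\mathcal F$ behaves like polynomials of degree proportional to $\Lambda$.

**Lemma 2.** If $\|\varphi\|_\kappa\le2\lambda$ and $0<\rho\le1$, then

$$\|\nabla\varphi(x)\|\le C\Lambda\rho^{-1}\Big(\bar v+\max_{\|x'-x\|\le\rho}|\varphi(x')|\Big).$$

*Proof.* Let $N=\lceil3\Lambda\rceil$. For a unit vector $\xi$, let $p$ be the Taylor polynomial of degree $N-1$ of $t\mapsto\varphi(x+t\xi)$. By (2), its error on $[-1,1]$ is at most $2\lambda\sqrt{2^N/N!}=\bar v^{3/2-o(1)}\le\bar v$. Bernstein's inequality $|p'(0)|\le N\rho^{-1}\max_{[-\rho,\rho]}|p|$ gives the claim. ∎

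For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3.** Let $R<\infty$, $J=\lceil\log(1/\bar v)\rceil$ and

$$\chi(x)=e^{-\|x\|^2/2}\sum_{j=0}^J\frac{(\|x\|^2/2)^j}{j!}.$$

Then $0\le1-\chi\le\bar v^2$ on $\mathbb X_R$. Moreover, every polynomial $P$ of degree at most $N\le J$ satisfies

$$\|\chi P\|_\kappa\le(J+1)^{n/2}(3J)^{N/2}|P|_1 .$$

*Proof.* On $\mathbb X_R$, Taylor's theorem gives $0\le1-\chi\le(nR^2/2)^{J+1}/(J+1)!\le\bar v^2$. For $|\alpha|\le N$, expansion in the orthonormal basis gives

$$\|x^\alpha\chi\|_\kappa^2=\sum_{|\beta|\le J}\frac{(\alpha+2\beta)!}{4^{|\beta|}(\beta!)^2}\le(J+1)^n(3J)^N,$$

because $(\alpha+2\beta)!\le(3J)^N(2\beta)!$ and $(2\beta)!\le4^{|\beta|}(\beta!)^2$. The triangle inequality completes the proof. ∎

## 3 Limits of Learning-based Safe Control

### 3.1 Data Acquisition and Analysis

Data are collected in closed loop. To follow a chain $s$ with a compensation term $\hat f(k)$, we use

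$$
\begin{aligned}
\eta(k+1)&=\eta(k)+T\big(A_0\eta(k)+b_0(y(k)-s_1(k))\big),\\
u(k)&=s_n(k+1)-\hat f(k)+w(k),\qquad w(k)=c_0^\top\eta(k+1).
\end{aligned}\tag{4}
$$

The error $e=x-s$ is then a chain with

$$e_n(k+1)=w(k)+d(k),\qquad d(k)=f(x(k))-\hat f(k).\tag{5}$$

Set $L=\lambda$ if $\lambda<1$, and $L=1/2$ otherwise. The following design uses the idea of loop transfer recovery [15] to obtain a robustness margin that does not shrink with $T$.

**Lemma 4.** There are $A_0,b_0,c_0$, independent of $T$ and $\bar v$, such that $|d(k)|\le L\|e(k)\|+\varepsilon$ for all $k$ implies

$$\|e(k)\|+\|\eta(k)\|\le C\big(\exp(-cTk)(\|e(0)\|+\|\eta(0)\|)+\varepsilon+\bar v\big).\tag{6}$$

In addition,

$$\|\eta(k)\|\le C\big(\exp(-cTk)\|\eta(0)\|+\max_{j<k}|y(j)-s_1(j)|\big).\tag{7}$$

Both bounds also apply on finite time intervals.

*Proof.* For $\omega\ge1$ and $\omega'>m^2\omega$, let $Q(p)=(p+\omega)^m-p^m$. Take $(A_0,b_0,c_0)$ to be the controllable realization of order $m$ of $-Q(p)(1+p/\omega')^{-m}$. Since $A_0$ is Hurwitz, $\|(I+TA_0)^k\|\le C\exp(-cTk)$ for small $T$, which gives (7).

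Put $\zeta=(e_1,\dots,e_m,\eta)$ and $q=e_n-c_0^\top\eta$. Then $e$ is linear in $(\zeta,q)$, and

$$D\zeta=A_1\zeta+b_1q+b_2v,\qquad q(k+1)=d(k),$$

with matrices independent of $T$. The characteristic polynomial of $A_1$ is proportional to

$$p^m(1+p/\omega')^m+Q(p)=(1+p/\omega')^m(p+\omega)^m(1-W(p)),$$

where

$$W(p)=\Big[1-\Big(\frac p{p+\omega}\Big)^m\Big]\Big[1-\Big(\frac{\omega'}{p+\omega'}\Big)^m\Big].$$

For $\operatorname{Re}p\ge0$ we have $|W(p)|\le\frac{m\omega}{|p+\omega|}\cdot\frac{m|p|}{\omega'}\le m^2\omega/\omega'<1$. Thus $A_1$ is Hurwitz.

In the continuous-time system $\dot\zeta=A_1\zeta+b_1q$, the transfer function from $q$ to $e_i$ is $p^{i-1}(p+\omega)^{-m}(1-W)^{-1}$. The $H_\infty$ norm from $q$ to $e$ is therefore at most

$$\frac{\sqrt{1+m/\omega^2}}{1-m^2\omega/\omega'}.$$

Fix $\gamma\in(1,1/L)$, and choose $\omega$ and then $\omega'$ so that this is less than $\gamma$. The strict bounded real lemma [16] provides $P\succ0$ such that, for all $\zeta$ and $q$,

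$$2\zeta^\top P(A_1\zeta+b_1q)+\|e\|^2-\gamma^2q^2\le-c(\|\zeta\|^2+q^2).$$

Let $V=\zeta^\top P\zeta+T\gamma^2q^2$. Since $\gamma L<1$, we have $\gamma^2d^2\le\|e\|^2+C\varepsilon^2$. For small $T$, it follows that

$$
\begin{aligned}
DV&=2\zeta^\top PD\zeta+T(D\zeta)^\top PD\zeta+\gamma^2(d^2-q^2)\\
&\le-c(\|\zeta\|^2+q^2)+C(\varepsilon^2+\bar v^2)\le-cV+C(\varepsilon^2+\bar v^2).
\end{aligned}
$$

This bounds $\|\zeta\|$ as in (6). The bound on $e_n$ follows from

$$|e_n(k+1)|\le L|e_n(k)|+C\|\zeta(k)\|+C\|\zeta(k+1)\|+\varepsilon,$$

because $\exp(-cT)\ge(1+L)/2$ for small $T$. ∎

A *trial* resets $\eta$ and the clock, but not the plant. It then applies (4) for at least $H$ steps, with $|\hat f|\le\lambda$, along a chain whose endpoints are bounded by a fixed constant. Since $|d|\le2\lambda$, (6) bounds the final error independently of the initial one once the transient term is at most $1$. By induction, for all sufficiently large $H$,

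$$\|e\|+\|\eta\|\le C_0\quad\text{throughout any succession of trials},\tag{8}$$

where $C_0$ depends only on $n$ and $\lambda$. The last trial may be infinite. We fix such an $H$, divisible by $n+1$, with

$$C_0\exp(-cTH)\le\bar v,\qquad L^H\le T,\qquad H\ge4n/T.$$

We next choose test chains that vary slowly and stay on ellipsoids. For $j=1,\dots,n$, let $\omega_j=j-(n+1)/2$ and $p_j=(e^{\mathrm i\omega_jT}-1)/T$. Let $V_T=[p_j^{\,i-1}]_{i,j}$, and define

$$s^\xi(k)=V_T\operatorname{diag}(e^{\mathrm i\omega_jTk})V_T^{-1}\xi .$$

This is a real chain, because $Ds^\xi$ equals $s^\xi$ multiplied by the companion matrix of the real polynomial $\prod_j(p-p_j)$.

As $T\to0$, $V_T$ converges to an invertible matrix. We can thus fix $c$ so that $\|\xi\|_T:=c\|V_T^{-1}\xi\|\le\|\xi\|_\infty$. The ellipsoids $\mathbb K_r=\{\xi:\|\xi\|_T\le r\}$, $1\le r\le2$, are uniformly bounded and contain $\mathbb S$. For $\xi\in\mathbb K_r$, the chain $s^\xi$ remains in $\mathbb K_r$ and satisfies $\|Ds^\xi\|\le C$.

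Cover $\mathbb K_2$ by finitely many closed subsets of diameter at most $\bar v$. Let $\Xi$ consist of one point of least $\|\cdot\|_T$ from each subset. Then $\Xi\cap\mathbb K_r$ is a $\bar v$-net of $\mathbb K_r$ for every $r\in[1,2]$.

Algorithm 1 searches through candidate models in the manner of switching and unfalsified control [17, 18].

> **Algorithm 1: Data acquisition by model validation**
>
> 1. List a finite subset of $\mathcal F$ that is a $\bar v$-net in the uniform norm on $\mathbb K_2$.
> 2. Take the next model $\mu$. For each $\xi\in\Xi$, run a trial of length $4H$ with $s(k)=s^\xi(k-3H)$ and $\hat f(k)=\mu(s(k))$.
> 3. Return $\mu$ if $|y-s_1|\le C_1\bar v$ on $[H,4H]$ in all these trials. Otherwise go to Step 2.

Set $R_0=\max\{2,\ C_0+\sup_{T\le T_0}\max_{\xi\in\mathbb K_2}\|\xi\|\}$. By (8), the algorithm keeps the state in $\mathbb X_{R_0}$.

**Lemma 5.** Let $\lambda<1$. For a suitable constant $C_1$, Algorithm 1 terminates, and its output satisfies

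$$\max_{\mathbb S}|f-\mu|\le C\bar vM^m .$$

*Proof.* Some listed model is within $\bar v$ of $f$ on $\mathbb K_2$. By (6) with $\varepsilon=\bar v$, it passes Step 3 if $C_1$ is large enough. Hence the algorithm terminates.

Let $\mu$ be the returned model, and put

$$\varphi=f-\mu,\qquad a(r)=\bar v+\max_{\mathbb K_r}|\varphi|,\qquad b(r)=a(r)+\max_{\mathbb K_r}\|\nabla\varphi\|.$$

Consider its trial at a point $\xi\in\Xi\cap\mathbb K_r$. From time $H$ on, (6) gives $\|e\|+\|\eta\|\le Ca(r)$, and therefore $|Dw|\le Ca(r)$. Step 3 gives $|e_1|\le C\bar v$ on the same interval. From time $2H$ on, (7) gives $|w|\le C\bar v$. Equation (5) reads

$$e_n(k+1)=\varphi(s(k))+\big[f(s(k)+e(k))-f(s(k))\big]+w(k).\tag{9}$$

The bracket is $\lambda$-Lipschitz in $e$ and $\sqrt3\lambda\|e\|$-Lipschitz in $s$. Differencing (9) therefore yields

$$|De_n(k+1)|\le\lambda|De_n(k)|+Cb(r),\qquad k\ge H.$$

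Since $|De_n(H)|\le Ca(r)/T$ and $\lambda^H\le T$, we obtain $|D^ne_1|=|De_n|\le Cb(r)$ from time $2H$ on. For multiples $\tau\le1$ of $T$, Lemma 1 with $\nu=n$ gives

$$\|e(k)\|\le C(\bar v\tau^{-m}+\tau b(r)),\qquad k\in\{3H,3H+1\}.$$

Direct differencing also gives $\|e(k)\|\le C\bar vT^{-m}$ at these times.

At $k=3H$, equation (9) transfers both bounds to $|\varphi(\xi)|$. Since $\varphi$ is $2\lambda$-Lipschitz, they extend from the net to $\mathbb K_r$:

$$a(r)\le C\bar vT^{-m},\qquad a(r)\le C(\bar v\tau^{-m}+\tau b(r)).\tag{10}$$

The second inequality holds for every $\tau\in(0,1]$. For $\tau<T$ it follows from the first, and otherwise we round $\tau$ down to a multiple of $T$.

The Euclidean $\rho$-neighborhood of $\mathbb K_r$ lies in $\mathbb K_{r+\rho}$. Lemma 2 thus gives $b(r)\le C\Lambda\rho^{-1}a(r+\rho)$ for $r+\rho\le2$. Taking $\tau=c\rho/\Lambda$ with $c$ small, we get

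$$a(r)\le2^{-n}a(r+\rho)+C\bar v(\Lambda/\rho)^m .$$

Iterate this from $r=1$ with $\rho=2^{-1},2^{-2},\dots$, as in [19]. Since $a(2)<\infty$,

$$a(1)\le C\bar v\Lambda^m\sum_{j\ge1}2^{-n(j-1)}2^{mj}\le C\bar v\Lambda^m .$$

Together with the first inequality of (10), this proves the lemma. ∎

Without the state constraint, a better experiment exists. The plant visits one point repeatedly and spends the intermediate steps far away, where $f$ is usually negligible.

**Lemma 6.** Let $\lambda<1$. A finite succession of trials, with no state constraint, produces a function $\mu$ with $|\mu|\le\lambda$ and $\sup_{\mathbb S}|f-\mu|\le C\bar v$.

*Proof.* Fix $\xi\in\mathbb S$ and a guess $z\in[-\lambda,\lambda]$ for $f(\xi)$. Call $k$ a *visit* if $n+1$ divides $k$. At each visit $k=j(n+1)$, choose $s_1(k),\dots,s_1(k+m)$ so that $s(k)=\xi$, and set $s_1(k+n)=(2C_0+1)j$. This defines a chain. Apply (4) with $\hat f=z$ at visits and $\hat f=0$ otherwise.

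At two distinct times in the same nonzero residue class modulo $n+1$, the values of $s_n$ differ by at least $(2C_0+1)T^{-m}$. By (8), the corresponding states are at distance at least $1$. By (3), at most $K=\lceil C/\bar v^2\rceil$ times other than visits have $|f(x(k))|>\bar v$.

Run the trial for $2K+1$ blocks of length $4H$. Call a block *clean* if it contains no such time, so that a majority of the blocks are clean. A block *passes* if $|y-s_1|\le C_1\bar v$ after its first $H$ steps. Accept $z$ if a majority of the blocks pass.

In a clean block, $|d|\le\lambda\|e\|+\varepsilon$ with $\varepsilon=|f(\xi)-z|+\bar v$. By (6), for large enough $C_1$, every guess within $\bar v$ of $f(\xi)$ is accepted.

Conversely, suppose $z$ is accepted. Then some clean block passes. In its second half, (6), (7) and the test give $\|e\|\le C\varepsilon$ and $|e_1|+|w|\le C\bar v$. For multiples $\tau\le1$ of $T$, Lemma 1 with $\nu=m$ gives, in the third quarter of the block,

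$$|e_i|\le C\beta\quad(i\le m),\qquad\beta=\bar v\tau^{-m}+\tau\varepsilon .$$

If $k$ is not a visit, (5) gives $|e_n(k+1)|\le C\bar v$. At a visit we therefore have $\|e(k)\|\le C\beta$, and hence

$$|e_n(k+1)-(f(\xi)-z)|\le C\beta .$$

Summing $e_m(k+1)-e_m(k)=Te_n(k)$ over $\lceil1/T\rceil$ periods of length $n+1$ gives $|f(\xi)-z|\le C\beta$. Take $\tau$ of a sufficiently small constant size. The term $C\tau\varepsilon$ is then absorbed, so $\varepsilon\le C\bar v$.

For each $\xi$ in a finite $\bar v$-net of $\mathbb S$, try the guesses in a $\bar v$-net of $[-\lambda,\lambda]$ until one is accepted. Extend the accepted values to $\mathbb S$ by nearest neighbors. ∎

We now show that no safe experiment improves on the order in Lemma 5. The argument is a two-point comparison. We choose a rapidly oscillating calibration error $h(x_1)$ that fits within the noise bound, and build it into the dynamics. A weak damping term prevents the approximation error of Lemma 3 from accumulating in the integrators.

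**Lemma 7.** Let $\lambda>0$ and $2\le R<\infty$. There exist $f_0,f_1\in\mathcal F$ with

$$\max_{\mathbb S}|f_1-f_0|\ge c\bar vM^m$$

and the following property. Under any safe controller, suitable admissible noises make the two plants, started at $0$, produce identical inputs and outputs forever. For the reference defined by $s_1(k)=\sin(kT)$, at least one of these runs satisfies

$$\limsup_{k\to\infty}\|x(k)-s(k)\|\ge c\bar vM^m .$$

*Proof. Step 1: construction.* Let $N$ be the largest odd integer with $N\le M$. Then $N\ge M/3$, $NT\le1$ and $N\le\Lambda$. Set

$$h(t)=\frac{\bar v}2\sin\big(N\arcsin(t/R)\big),\qquad\omega=\bar v^{1/(2m)} .$$

The function $h$ is a rescaled Chebyshev polynomial of degree $N$. It satisfies $h(0)=0$, $|h|_1\le3^N\bar v$, and $|h|\le\bar v/2$ on $[-R,R]$. Moreover,

$$h'(t)\ge\frac{\bar vN}{4R}\qquad\text{for }|t|\le\frac{2R}{3N}.\tag{11}$$

For a polynomial $P$ that does not involve $x_n$, define

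$$(\mathcal DP)(x)=\frac{P(x_1+Tx_2,\dots,x_m+Tx_n)-P(x_1,\dots,x_m)}T .$$

Along a chain, $\mathcal D$ acts as $D$. It does not raise the degree, and it raises the largest index of a variable by at most one. If $\deg P\le N$, then

$$|\mathcal DP|_1\le T^{-1}\big((1+T)^N-1\big)|P|_1\le2N|P|_1 .$$

Define

$$\Phi=(\mathcal D+\omega)^mh(x_1),\qquad \ell(x)=-\sum_{i=1}^m\binom m{i-1}\omega^{n-i}(x_i+Tx_{i+1}).$$

Every chain then satisfies

$$
\begin{aligned}
\big((D+\omega)^mh(x_1)\big)(k)&=\Phi(x(k)),\\
\big((D+\omega)^mx_1\big)(k+1)&=x_n(k+1)-\ell(x(k)).
\end{aligned}\tag{12}
$$

Let $f_\theta=\chi\cdot(\ell+\theta\Phi)$ for $\theta\in\{0,1\}$. Since $N\le\Lambda$, we have, uniformly in $T$,

$$|\Phi|_1\le(2N+1)^m3^N\bar v\le\bar v^{1-o(1)},\qquad(3J)^{N/2}\le\bar v^{-1/2-o(1)}.$$

Lemma 3 gives $\|\chi\Phi\|_\kappa\le\bar v^{1/2-o(1)}$ and $\|\chi\ell\|_\kappa\le C\omega J^{(n+1)/2}$. Both tend to zero, so $f_0,f_1\in\mathcal F$. On $\mathbb X_R$ we also have $|\Phi|\le R^N|\Phi|_1\le1$ and $|\ell|\le1$.

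*Step 2: identical data.* Feed the controller the output of the linear system

$$\big((D+\omega)^my\big)(k+1)=u(k),\qquad y(0)=\dots=y(m)=0 .$$

This determines $u$ and $y$ independently of $\theta$. Let $x^\theta$ be the response of the plant $f_\theta$ to $u$, starting from $0$, and put

$$g^\theta(k)=x_1^\theta(k+1)-y(k+1)-\theta h(x_1^\theta(k)).$$

Then $g^\theta(0)=\dots=g^\theta(m-1)=0$, and (12) gives

$$(D+\omega)^mg^\theta=\big((\chi-1)(\ell+\theta\Phi)\big)(x^\theta).$$

The right side has modulus at most $2\bar v^2$ while $x^\theta\in\mathbb X_R$. Since $\omega T\le1$, inverting $D+\omega$ from zero initial data multiplies a uniform bound by at most $1/\omega$. Consequently, if $x^\theta(0),\dots,x^\theta(k)\in\mathbb X_R$, then

$$\big|\big((D+\omega)^ig^\theta\big)(k)\big|\le2\bar v^{3/2},\qquad i=0,\dots,m.\tag{13}$$

Suppose that $|y-x_1^\theta|\le\bar v$ through time $k$, as is true for $k=0$. The run is then admissible through time $k$, so safety keeps it in $\mathbb X_R$. By (13),

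$$|y(k+1)-x^\theta_1(k+1)|\le\bar v/2+2\bar v^{3/2}\le\bar v .$$

By induction, both runs are admissible forever. Expanding $D^m=((D+\omega)-\omega)^m$ and using (13), we obtain

$$\big|x_n^1(k+1)-x_n^0(k+1)-\big(D^mh(x_1^1)\big)(k)\big|\le C\bar v^{3/2}.\tag{14}$$

*Step 3: separation.* The chain with $s_1(k)=\sin(kT)$ is a reference, because $|s_i|\le(2\sin(T/2)/T)^{i-1}\le1$. We claim that every chain $x$ in $\mathbb X_R$ with $\limsup\|x-s\|\le1/8$ satisfies

$$\limsup_{k\to\infty}\big|\big(D^mh(x_1)\big)(k)\big|\ge c\bar vN^m .\tag{15}$$

There are infinitely many $k$ with $x_1(k)\le0<x_1(k+1)$ and $\|x(k)-s(k)\|\le1/4$. At these times $|x_2(k)|\le5/4$, so both values of $x_1$ have modulus at most $5T/4\le2R/(3N)$. Also $|s_1(k)|\le1/4+5T/4$, which for small $T$ gives $|s_2(k)|\ge3/4$ and $|x_2(k)|\ge1/2$. By (11), $|(Dh(x_1))(k)|\ge\bar vN/(8R)$.

This proves (15) for $m=1$. For $m\ge2$, Lemma 1 gives

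$$\frac{\bar vN}{8R}\le C\Big(\frac{\bar v}\tau+\tau^{m-1}\limsup|D^mh(x_1)|\Big).$$

Take the least multiple $\tau$ of $T$ with $\tau\ge16CR/N$. Since $T\le1/N$, we have $\tau\asymp1/N$, and (15) follows.

If the ultimate error of $x^1$ exceeds $1/8$, the tracking claim holds because $\bar vM^m\to0$. Otherwise, (14) and (15) give $\limsup|x_n^1-x_n^0|\ge c\bar vN^m$. One of the two runs then has at least half of this ultimate error.

Finally, (15) with $x=s$ gives $\max_{\mathbb S}|\mathcal D^mh|\ge c\bar vN^m$. On $\mathbb S$ we have $\chi\ge1/2$ and

$$|\Phi-\mathcal D^mh|\le C\omega N^m3^N\bar v=o(\bar v).$$

Hence $f_1-f_0=\chi\Phi$ has the asserted size. ∎

For $\lambda<1$ and $R_0\le R<\infty$, Lemmas 5 and 7 also settle the learning problem. The best uniform error on $\mathbb S$ that a safe experiment can guarantee has order $\bar vM^m$.

### 3.2 Tracking Control with Performance Limits

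The proof of Lemma 5 uses $\lambda<1$ to show that $e_n$ varies slowly. For $\lambda>1$, a difference in $x_n$ can instead grow geometrically while its effect on the output remains smaller by a factor of order $T^m$.

The next proof uses an invariant cone, a standard tool of hyperbolic dynamics. The difference is hidden and revealed repeatedly, a device also used for disturbances in [20]. Here there is no process disturbance, so all repetitions must be encoded in one initial state.

**Lemma 8.** Let $\lambda>1$ and $f(x)=\lambda x_ne^{-\|x\|^2/2}$, which belongs to $\mathcal F$. For every controller, safe or not, there are $x(0)\in\mathbb S$ and an admissible noise with

$$\limsup_{k\to\infty}\|x(k)\|\ge c\min\{1,\bar vT^{-m}\}.$$

*Proof.* Fix $1<\lambda_2<\lambda_1<\lambda$. Choose $\rho_0>0$ so that $\partial_nf\ge\lambda_1$ for $\|x\|\le\rho_0$. Let $K=1/(\lambda_2-1)$, and consider the open cone

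$$\mathcal C=\{z:|z_i|<(KT)^{n-i}|z_n|,\ i=1,\dots,m\}.$$

Take $T$ so small that $KT\le1$ and $\lambda_1-\lambda mKT\ge\lambda_2$. Suppose that two states in the ball of radius $\rho_0$ differ by $z\in\mathcal C$ and receive the same input. Their next difference $z^+$ satisfies

$$\lambda_2|z_n|\le|z_n^+|\le\lambda\sqrt n\,|z_n|,\qquad|z_i^+|<(KT)^{n-i}(1+1/K)|z_n|\quad(i\le m).\tag{16}$$

Since $1+1/K=\lambda_2$, we have $z^+\in\mathcal C$.

We use only outputs in the grid $(\bar v/2)\mathbb Z$. The controller can then produce only countably many finite input sequences. Call $\xi$ *regular* if, for each such sequence, the map from the initial to the final state has an invertible Jacobian at $\xi$.

Almost every point is regular. Indeed, the Jacobian determinant of one step is analytic, independent of $u$, and equal to $\lambda$ at $0$. It therefore vanishes only on a null set, and preimages of null sets under one step are null.

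Let $\rho=c\min\{1,\bar vT^{-m}\}$, with $c$ so small that

$$(1+2\sqrt n)\rho\le\rho_0,\qquad2\lambda\sqrt n\,(KT)^m\rho\le\bar v/2 .\tag{17}$$

Suppose, for a contradiction, that $\limsup\|x\|<\rho$ in every admissible run.

Call a finite grid-valued sequence $y(0),\dots,y(k_0)$ *consistent* with a nonempty open set $U\subset\mathbb S$ if the inputs it generates give $|x_1-y|<\bar v$ through time $k_0$, from every initial state in $U$. We construct a longer sequence that is consistent with an open set $U'$, where $\overline{U'}\subset U$, and whose final state has norm greater than $\rho$ from every initial state in $U'$.

Choose a regular $\xi\in U$. Continue its run after $k_0$ by rounding $x_1$ to the grid, which uses noise at most $\bar v/4$. By assumption, there is $k_1>k_0$ with $\|x(k)\|<\rho$ for all $k\ge k_1$.

Apply the same inputs from another initial state $\xi'$, and let $z=x'-x$ be the difference of the trajectories. By the inverse function theorem, we can choose $\xi'\in U$ so that

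$$z(k_1)\in\mathcal C,\qquad\|z(k)\|<\min\{\rho,\bar v/2\}\quad(k\le k_1).$$

After $k_1$, both states lie in the ball of radius $\rho_0$ as long as $|z_n|\le2\rho$. By (16), there is a first time $k_2>k_1$ with $|z_n(k_2)|>2\rho$. On $[k_1,k_2]$ we have $z\in\mathcal C$ and $|z_n|\le2\lambda\sqrt n\rho$, so (17) gives $|z_1|\le\bar v/2$.

Thus $|x_1'-y|<\bar v$ through time $k_2$, while $\|x'(k_2)\|>\rho$. These strict inequalities persist on a neighborhood $U'$ of $\xi'$ with $\overline{U'}\subset U$.

Start from the empty sequence and the interior of $\mathbb S$, and repeat the construction. The nested compact closures have a common point, which lies in all the open sets. From this point, the resulting infinite output sequence is admissible and $\|x(k)\|>\rho$ infinitely often. This is a contradiction. ∎

We can now state the main result.

**Theorem 1.** Consider system (1) with $n\ge2$ under Assumption 1, and let $\lambda=B\sigma_f/l\ne1$. There is $R_0=R_0(n,\lambda)$ such that, for each fixed $R\in[R_0,\infty]$, the following holds uniformly for all sufficiently small $T$ and $\bar v$:

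$$
E_R(\bar v,T)\asymp
\begin{cases}
\bar v\,\min\Big\{\dfrac1T,\ \dfrac{\log(1/\bar v)}{\log\log(1/\bar v)}\Big\}^{n-1},&\lambda<1,\ R<\infty,\\[3mm]
\bar v,&\lambda<1,\ R=\infty,\\[1mm]
\min\{1,\ \bar v/T^{n-1}\},&\lambda>1 .
\end{cases}
$$

The lower bound in the last case holds for a single plant that is known to the controller.

*Proof.* Let $\lambda<1$ and $R<\infty$. Run Algorithm 1, and then apply (4) forever along the reference with $\hat f(k)=\mu(s(k))$. This controller is safe by (8). Lemma 5 gives $|d|\le\lambda\|e\|+C\bar vM^m$, so (6) gives the upper bound. Lemma 7 gives the lower bound.

Let $\lambda<1$ and $R=\infty$. The same argument with Lemma 6 gives the upper bound $C\bar v$. For the lower bound, take $f=0$, initial states $\pm(\bar v,0,\dots,0)$ and constant noises $\mp\bar v$. The two runs have identical data and remain at distance $2\bar v$, so one has ultimate error at least $\bar v$.

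Let $\lambda>1$. The lower bound is Lemma 8 with the reference $s=0$. By (8), any controller (4) with $|\hat f|\le\lambda$ is safe and has error at most $C_0$. It remains to attain $C\delta$, where $\delta=\bar vT^{-m}$.

List a finite subset of $\mathcal F$ that is a uniform $\delta$-net on $\mathbb X_{R_0}$. At time $k\ge m$, the finite differences used in [1] give the estimate

$$\tilde x(k-m)=(y,Dy,\dots,D^my)(k-m),\qquad\|\tilde x-x\|\le C\delta .$$

Propagate this estimate through $m$ steps of (1), using the current model $\mu$ and the recorded inputs, to obtain $\hat x(k)$. Apply (4) with $\hat f(k)=\mu(\hat x(k))$, and with $\hat f(k)=0$ for $k<m$. Move to the next model if the current one has been used for at least $H+m$ steps and

$$\|\tilde x(k-m)-s(k-m)\|>C_2\delta .$$

If $|f-\mu|\le\delta$ on $\mathbb X_{R_0}$, the Lipschitz bound on $\mu$ gives $\|\hat x-x\|\le C\delta$, and thus $|d|\le C\delta$. By (6), such a model is never discarded when $C_2$ is large enough. Switching therefore stops. From then on the test is never triggered, which gives $\limsup\|e\|\le(C_2+C)\delta$. ∎

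**Remark 1.** The guarantee in [1, Theorem 1] requires

$$\xi_0=\lambda_{\min}(Q)-2\sqrt2L_f\|\tilde A^\top P\|-2L_f^2\|P\|>0 .$$

Here $L_f$ is a Lipschitz constant of $f$, $P\succ0$ solves $\tilde A^\top P\tilde A-P=-Q$, and the closed-loop matrix $\tilde A$ has first row $(1,T,0,\dots,0)$. For $\|\Delta\|\le\sqrt2L_f$, the condition gives

$$(\tilde A+\Delta)^\top P(\tilde A+\Delta)-P\preceq-\xi_0I,$$

so $\tilde A+\Delta$ is Schur. A perturbation of norm $T$ cancels the entry $T$ in the first row and creates the eigenvalue $1$. Hence $L_f<T/\sqrt2$, whatever the gains.

A Lipschitz constant valid on all of $\mathcal F$ is at least $\lambda$, so that guarantee can cover the class only if $\lambda<T/\sqrt2$. By Theorem 1, an error that vanishes with $\bar v$ uniformly in small $T$ is attainable for every $\lambda<1$, and for no $\lambda>1$.

## 4 Example

We illustrate the result analytically with the order and kernel of the simulation in [1], namely $n=2$, $\sigma_f=0.5$ and $l=5$. Then $\lambda=B/10$, so the critical norm is $B=10$. In comparison, Remark 1 restricts the earlier guarantee to $B<5\sqrt2\,T$.

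In normalized units, and as $\bar v\to0$, Theorem 1 gives the following orders for the minimax error.

| Setting | $T=\sqrt{\bar v}$ | $T=\bar v$ |
|---|---|---|
| $B<10$, no state constraint | $\bar v$ | $\bar v$ |
| $B<10$, fixed large cube | $\bar v\Lambda$ | $\bar v\Lambda$ |
| $B>10$ | $\sqrt{\bar v}$ | $1$ |

For $n=2$, the hidden perturbation of Lemma 7 is

$$\Phi(x)=\frac{h(x_1+Tx_2)-h(x_1)}T+\omega h(x_1),$$

which is approximately $h'(x_1)x_2$ under fast sampling. This is the velocity error produced by a position sensor with calibration error $h$. Its integral along any path in the cube remains of the order of the noise, so repeating an experiment does not reveal it.

## 5 Conclusion

For integrator chains with Gaussian-kernel uncertainty, we determined the minimax ultimate tracking error of deterministic controllers up to constants, under fast sampling and small worst-case noise. The finite-difference amplification is unavoidable above the norm $l/\sigma_f$. Below it, the amplification is capped by a logarithmic factor, which is the exact cost in order of learning inside a fixed large cube.

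The upper bounds rely on long exhaustive searches, and we make no claim about their efficiency or the size of their constants. The critical case $B=l/\sigma_f$, other kernels and stochastic noise remain to be treated.
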